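\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,geometry,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Ruling Out ``Negative Cost'' Majority Attacks under Free Entry: Reward Rules and Fork Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A majority attack on a Proof of Work blockchain can more than pay for itself. We ask which protocols prevent this when both the reward rule and the fork-choice rule can be designed. In our model, mining costs are linear, entry is free and immediate, there is no discounting, costs and fees follow arbitrary paths within given ranges, and work is tied to its block and its date. For reward rules under which hash power recovers from shocks, we give a necessary and sufficient condition for some fork-choice rule to exclude all attacks of negative cost. Hash power must not depend on past costs, as it does under lagged difficulty adjustment, and the fees passed to miners must obey an exact bound. The fork-choice rule is then forced to rank honestly producible chains with equal fees by consumer surplus. With constant issuance, this means ranking by the \emph{product} of the work done in each period rather than its sum, and under that rule no mining strategy is profitable, whatever hash power it uses. A stationary reward rule that fails the condition admits, under every fork-choice rule, outside attacks whose profit grows linearly with their duration.
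\end{abstract}

\newpage

\section{Introduction}

A blockchain in the style of \citet{nakamoto} is governed by two rules. A reward rule says how much miners are paid, and a fork-choice rule says which of several competing chains is the true record. In Bitcoin, miners receive new coins and transaction fees, the difficulty of mining follows past hash power, and the chain with the most total work prevails. These rules were meant to make rewriting the record unattractive even to a miner able to do it.

That hope has been eroded in two steps. \citet{budish} observed that a successful attacker collects the rewards on the chain it builds, so that without frictions its net cost is zero. \citet{gh} showed that the net cost can be negative. An incumbent who withdraws from the public chain can overtake it with fewer blocks than would otherwise have been mined, and each of those blocks carries higher fees. Such an attack needs no double-spend as a motive. They found a positive cost when the attacker comes entirely from outside, or when entrants immediately take its place. Apart from this exception, they concluded, security has to come from forces external to the protocol.

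Their analysis takes the rules as given and the environment as constant. It leaves open whether negative cost is a defect of particular rules or of permissionless mining itself. We answer this question in the setting of their exception, with linear costs and immediate free entry, but we let the cost of mining and the supply of fees vary. The reward rule may depend on the whole history of the chain, and the fork-choice rule may be any ranking of chains. We call a protocol \emph{immune} if no successful attack has negative cost along any path of costs and fees. Since an attacker can always copy the public chain and break even, zero is the best possible guarantee.

The exception does not survive variation in costs. Suppose each period pays a reward of $1$, and a unit of work costs $1$ today and $2$ tomorrow. Free entry produces work of $1$ and $0.5$. An outsider who secretly does work of $1.5$ and $0.1$ has the heavier chain, spends $1.7$ and collects $2$. But this attack fails if chains are compared by the product of their work, and so does every other profitable attack.

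Our main result, Theorem~\ref{thm:main}, says exactly when such a repair exists. It covers all reward rules, subject to mild regularity conditions, under which hash power returns to a steady level after a shock. Some fork-choice rule makes such a reward rule immune if and only if two conditions hold. First, hash power must not depend on past costs. A difficulty adjustment that works with a lag therefore cannot be repaired by any way of choosing between chains. Second, fees may raise miners' pay only within an exact bound. If the cost of work ranges from $\underline c$ to $\bar c$, a constant share $\sigma$ of fees can go to miners precisely when $\sigma\ln(\bar c/\underline c)\le 1$. The theorem also shows that the repair is essentially unique. The protocol is a buyer of work, and among honestly producible chains with the same fees it must choose the one that leaves it the largest consumer surplus.

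The two sides of this characterization are far apart. If a stationary reward rule fails the conditions, then under every fork-choice rule there are periodic environments in which an outsider's profit grows linearly with the length of its attack (Theorem~\ref{thm:linear}). Under the product rule with constant issuance, and its extension to any admissible constant fee share, no strategy of forking and withholding is profitable for a miner of any size (Proposition~\ref{prop:all}). The positive results assume that work is tied to a specific block and date and that entry is immediate. We show that none of these three assumptions can simply be dropped.

Earlier work has exposed incentive problems caused by fees \citep{carlsten} and by difficulty adjustment \citep{fiat,goren} under Bitcoin's own fork choice. \citet{badertscher} give conditions under which even a majority prefers honest mining when difficulty and block rewards are fixed. In that case pay per unit of work is constant, so free entry can hold at only one cost level. \citet{blr} show that longest-chain protocols cannot make a majority attack expensive without harming honest participants, and \citet{lps} protect the record by halting when a conflict is detected. \citet{mpt} change the rule for switching chains to sustain honest mining among minority miners. They also show that this is impossible with a majority miner when hash power is fixed and payoffs are shares of blocks; our miners instead pay for their work and enter freely. The closest characterization is that of \citet{baig}, who classify the chain weights that resist double-spending under an honest majority and set economic attacks aside. Logarithmic weights appear in SpaceMint \citep{spacemint}, as a defense against grinding in Proof of Space.

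Our tools come from demand theory. When fees are constant, the relation ``this chain is a profitable attack on that one'' is the revealed price preference relation of \citet{deb}. The potential in Lemma~\ref{lem:potential} is the construction of \citet{rockafellar} and \citet{rochet}. Awarding the ledger on the basis of surplus echoes the proposals of \citet{demsetz} and \citet{loeb} for awarding a monopoly franchise.

Section 2 describes mining when nobody attacks, and Section 3 introduces fork choice and attacks. Section 4 proves the characterization and draws out its consequences. Section 5 varies the assumptions, and Section 6 concludes.

\section{Benchmark Outcome with Varying Costs and Fees}

Time runs in periods $t=1,2,\dots$, and a chain grows by one block per period. All amounts are measured in tokens. Following \citet{gh}, we ignore discounting and any effect of an attack on the value of the token. We identify the work in a block with its expected value.

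The state in period $t$ is $\theta_t=(c_t,F_t)$. Here $c_t$ is the cost of a unit of work, which is the same for everyone, and $F_t$ is the total of the fees that users offer. Fees are divisible and lapse if they are not recorded in their period. Users neither revise their offers nor pay miners off the chain. States lie in $\Theta=I\times J$, where $I=(\underline c,\bar c)$ with $0\le\underline c<\bar c\le\infty$, and $J\subseteq[0,\infty)$ is an interval, possibly a single point. An \emph{environment} $\theta=(c,F)$ is a sequence of states. The designer knows $\Theta$ but not the environment.

A block is a pair $x_t=(h_t,f_t)$, where $h_t>0$ is its work and $f_t\ge0$ is the total fee it records. Work is \emph{sealed}: a block declares how much work it requires, and work on one block is useless for any other. Work is also \emph{dated}: work on a period-$t$ block can be done only in period $t$.\footnote{Sealing amounts to writing the declared work into the header that miners hash. Dating is an idealization of devices such as the proofs of time in \citet{chia}. Both assumptions restrict the attacker, so our negative results do not rely on them.}

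A \emph{reward rule} pays $W_t(x_1,\dots,x_t)\ge0$ to the miners of block $t$, in proportion to their work. This amount includes new tokens and any fees passed on to miners. Other fees are burned. Without an attack, miners record all offered fees, and entry raises the work in each block until pay just covers cost:
\begin{equation}\label{eq:entry}
W_t\big((H_1,F_1),\dots,(H_t,F_t)\big)=c_tH_t\qquad\text{for all }t.
\end{equation}
Throughout, reward rules satisfy two regularity conditions.
\begin{itemize}
\item[(A1)] $W_t$ is nondecreasing in $f_1,\dots,f_t$. Pay per unit of work, $W_t/h_t$, is nonincreasing in $h_t$, and strictly decreasing where it is positive.
\item[(A2)] In every environment, \eqref{eq:entry} has a solution $H_t(\theta)>0$, and this solution is continuous in $\theta$.
\end{itemize}
By (A1), the solution is unique, depends only on $\theta_1,\dots,\theta_t$, and is strictly decreasing in $c_t$. We call the resulting chain $X(\theta)$ the \emph{benchmark chain} of $\theta$. A benchmark chain reveals its environment, since $c_t=W_t/h_t$ and $F_t=f_t$.

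Three examples will recur. In each, $R>0$.
\begin{itemize}
\item \emph{Fee sharing.} $W_t=R+\sigma f_t$ with $\sigma\ge0$, so that $H_t=(R+\sigma F_t)/c_t$. We call the case $\sigma=0$ \emph{constant issuance}.
\item \emph{Lagged difficulty.} $W_t=Rh_t/D_t$, where difficulty follows $D_t=h_t^{\rho}D_{t-1}^{1-\rho}$ with $0<\rho<1$, starting from $D_0=R/c_0$ for some $c_0\in I$. Then $H_t=(R/c_t)(c_{t-1}/c_t)^{(1-\rho)/\rho}$.
\item \emph{Congestion.} As in \citet{gh}, difficulty $D$ is fixed, and a period contains $h_t/D$ Bitcoin blocks, each with fees $\Phi(h_t)$, where $\Phi$ is continuous and strictly decreasing. Demand is known, so we fold fees into the reward: $J=\{0\}$, $W_t=(R+\Phi(h_t))h_t/D$, and $I$ lies within the range of $(R+\Phi)/D$.
\end{itemize}

A reward rule is \emph{stable} if there are a state $\theta^\circ=(c^\circ,F^\circ)\in\Theta$ and a level $H^\circ>0$ with the following property. For every finite history of states and every $\epsilon>0$, there are $\eta>0$ and a date $K$ such that $|H_t/H^\circ-1|\le\epsilon$ for all $t>K$, provided that all states after the history have fee $F^\circ$ and cost within $\eta$ of $c^\circ$. In words, if the environment settles down, so does hash power. The rule may change over time, and recovery may be arbitrarily slow.

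Two results use a stronger property. A reward rule is \emph{stationary} if, for some $\theta^\circ\in\Theta$,
\[
H_t(\theta)=\mathcal H(\theta_t,\theta_{t-1},\dots,\theta_1,\theta^\circ,\theta^\circ,\dots),
\]
where $\mathcal H$ is continuous on $Q^{\mathbb N}$, in the product topology, for every compact $Q\subset\Theta$. By uniform continuity, the influence of states in $Q$ more than $k$ periods old then vanishes uniformly as $k\to\infty$. Continuity at $(\theta^\circ,\theta^\circ,\dots)$ shows that a stationary rule is stable. All three examples are stationary.

\section{Fork Choice and the Description of an Attack}

A \emph{fork-choice rule} is a complete and transitive ranking $\succeq$ of the chains of length $T$, for each $T$. Ranking chains in this way lets a newcomer choose among them without knowing the order in which they appeared. The heaviest chain rule ranks by $\sum_t h_t$. We do not require the ranking to be additive, continuous or monotone.

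An attacker keeps the first $s\ge0$ blocks of the public chain, secretly mines blocks $s+1,\dots,T$, and publishes the resulting chain $x$ at date $T$. It knows the environment and can buy any amount of work at the going cost. It can record fewer fees than users offer, or record more by sending transactions of its own and paying the difference. The public chain meanwhile remains $X(\theta)$, because entrants replace any hash power the attacker withdraws. Every attack is thus an outside attack in the sense of \citet{gh}. The attack \emph{succeeds} if $x\succeq X(\theta)$.\footnote{A fixed way of breaking ties can be built into $\succeq$. Under the heaviest chain rule the convention does not matter: our arguments use the imitations defined below, and a profitable imitation remains profitable when its last block is made slightly heavier.}

Honest mining earns zero, so the attack has no opportunity cost. Its net cost is
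\begin{equation}\label{eq:cost}
C(x;\theta)=\sum_{t=1}^T\Big(c_th_t-W_t(x_1,\dots,x_t)+(f_t-F_t)^+\Big),
\end{equation}
where the terms with $t\le s$ vanish by \eqref{eq:entry}. A protocol, consisting of a reward rule and a fork-choice rule, is \emph{immune} if every successful attack in every environment has $C\ge0$. A reward rule is \emph{securable} if some fork-choice rule makes it immune. Re-mining $X(\theta)$ is a successful attack with $C=0$, so immunity does not deter an attacker who has something to double-spend. It says that the protocol does not itself pay for attacks.

One kind of attack is available under every protocol. In environment $\theta$, the attacker can \emph{imitate} another environment $\theta'=(c',F')$ by building $X(\theta')$. By \eqref{eq:entry} and \eqref{eq:cost}, its profit if it succeeds is
\begin{equation}\label{eq:pi}
\pi(\theta'\mid\theta)=\sum_{t=1}^T(c'_t-c_t)H_t(\theta')-\sum_{t=1}^T(F'_t-F_t)^+ .
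\end{equation}
An immune protocol must defeat every profitable imitation:
\begin{equation}\label{eq:revealed}
\pi(\theta'\mid\theta)>0\quad\Longrightarrow\quad X(\theta)\succ X(\theta').
\end{equation}

\section{Costs of a Majority Attack across Protocols}

\subsection{Constant issuance}

We begin with $W_t=R$, so that $H_t=R/c_t$. The example in the introduction works because the heaviest chain rule trades work in different periods one for one, while the market prices it differently. Suppose instead that chains are ranked by $\prod_t h_t$. Since $y-1\ge\ln y$, a successful attack has
\[
C(x;\theta)\ \ge\ R\sum_t\Big(\frac{h_t}{H_t}-1\Big)\ \ge\ R\,\ln\frac{\prod_t h_t}{\prod_t H_t}\ \ge\ 0 .
\]
The product rule is therefore immune, although it uses no information about costs. Free entry supplies that information: at the benchmark, the derivative of the weight $R\ln h_t$ is exactly $c_t$.

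\subsection{General reward rules}

A \emph{cycle} is a list of environments $\theta^1,\dots,\theta^n$ of equal length, with $\theta^{n+1}=\theta^1$. Its \emph{total gain} is $\sum_{i=1}^n\pi(\theta^{i+1}\mid\theta^i)$. By \eqref{eq:revealed}, a securable rule has no cycle in which every step is profitable. Stability turns this into a much stronger restriction, because distant periods can be used to move profit from one step to another.

\begin{lemma}\label{lem:cycle}
If a stable reward rule is securable, then no cycle has positive total gain.
\end{lemma}

\begin{proof}
Suppose that a cycle in $\Theta^T$ has gains $\pi_i=\pi(\theta^{i+1}\mid\theta^i)$ with sum $\Delta>0$. The numbers $\Delta/n-\pi_i$ sum to zero, so there are $m_1,\dots,m_n$, with $m_{n+1}=m_1$, such that $m_{i+1}-m_i=\Delta/n-\pi_i$. Choose $\epsilon>0$ with $\epsilon\,|m_{i+1}-m_i|<\Delta/n$ for all $i$. Stability gives $\eta$ and $K\ge T$ that work for this $\epsilon$ and all $n$ histories. Shrink $\eta$ so that $c^\circ\pm\eta\in I$, and choose a positive integer $N$ with $|m_i|\le\eta NH^\circ$ for all $i$.

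Extend $\theta^i$ to an environment $\hat\theta^i$ of length $K+N$. In periods $T+1,\dots,K$ the state is $\theta^\circ$. In the last $N$ periods the fee is $F^\circ$ and the cost is $c^\circ+m_i/(NH^\circ)$. Periods in which two environments agree contribute nothing to \eqref{eq:pi}, so
\[
\pi(\hat\theta^{i+1}\mid\hat\theta^i)
=\pi_i+\frac{m_{i+1}-m_i}{N}\sum_{t=K+1}^{K+N}\frac{H_t(\hat\theta^{i+1})}{H^\circ}
\ \ge\ \frac{\Delta}{n}-\epsilon\,|m_{i+1}-m_i|\ >\ 0 .
\]
By \eqref{eq:revealed}, $X(\hat\theta^1)\succ\dots\succ X(\hat\theta^n)\succ X(\hat\theta^1)$, which contradicts transitivity.
\end{proof}

\begin{lemma}\label{lem:potential}
If no cycle in $\Theta^T$ has positive total gain, there is a function $V:\Theta^T\to\mathbb R$ with
\begin{equation}\label{eq:potential}
\pi(\theta'\mid\theta)\le V(\theta)-V(\theta')\qquad\text{for all }\theta,\theta'.
\end{equation}
Any function satisfying \eqref{eq:potential} has $\partial V/\partial c_t=-H_t$, and for $F\le F'$ (coordinatewise),
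\begin{equation}\label{eq:lip}
0\le V(c,F')-V(c,F)\le\sum_t(F'_t-F_t).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\theta^*\in\Theta^T$. Let $V(\theta)$ be the supremum of $\sum_i\pi(\theta^{i+1}\mid\theta^i)$ over finite lists that start at $\theta$ and end at $\theta^*$. Closing such a list into a cycle shows that $V(\theta)\le-\pi(\theta\mid\theta^*)$, so $V$ is finite. Placing $\theta$ in front of a list that starts at $\theta'$ gives \eqref{eq:potential}.

If $c$ and $c'$ differ only in period $t$, then \eqref{eq:potential}, applied in both directions, gives
\[
(c'_t-c_t)H_t(c',F)\le V(c,F)-V(c',F)\le(c'_t-c_t)H_t(c,F).
\]
The formula for the derivative follows from the continuity of $H_t$. Applying \eqref{eq:potential} in both directions to $(c,F)$ and $(c,F')$ gives \eqref{eq:lip}.
\end{proof}

When $H_t$ does not depend on earlier costs, we write $H_t(z;F)$ for hash power in period $t$ when the current cost is $z$ and the fee path is $F$. This is the protocol's demand curve for work. Lemma~\ref{lem:monotone} in the Appendix shows that it is nondecreasing in $F$. The \emph{surplus} of the chain $X(c,F)$ is the associated consumer surplus, measured from the reference price $c^\circ$:
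\[
S(c,F)=\sum_{t=1}^T\int_{c_t}^{c^\circ}H_t(z;F)\,dz .
\]
We can now state the main result.

\begin{theorem}\label{thm:main}
A stable reward rule is securable if and only if the following two conditions hold.
\begin{itemize}
\item[\textup{(M)}] For every $t$, hash power $H_t$ does not depend on $c_1,\dots,c_{t-1}$.
\item[\textup{(B)}] For every $T$ and all fee paths $F\le F'$ in $J^T$,
\[
\sum_{t=1}^T\int_{\underline c}^{\bar c}\big[H_t(z;F')-H_t(z;F)\big]\,dz\ \le\ \sum_{t=1}^T(F'_t-F_t).
\]
\end{itemize}
Moreover, every fork-choice rule that makes it immune ranks benchmark chains with the same fees by surplus: if $S(c,F)>S(c',F)$, then $X(c,F)\succ X(c',F)$.
\end{theorem}

\begin{proof}
\emph{Necessity.} By Lemma~\ref{lem:cycle}, no cycle has positive total gain, and this is the only consequence of securability we use. Fix $T$ and take $V$ from Lemma~\ref{lem:potential}. Let $s<t\le T$. Moving $c_s$ from $a$ to $b$ changes $V$ by $-\int_a^bH_s\,dc_s$. This change does not depend on $c_t$, because $H_s$ is determined by the first $s$ states. Differentiating it with respect to $c_t$ shows that $H_t$ is the same at $c_s=a$ as at $c_s=b$. This proves (M). Integrating one coordinate at a time now gives
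\begin{equation}\label{eq:envelope}
V(c,F)-V(c',F)=\sum_t\int_{c_t}^{c'_t}H_t(z;F)\,dz .
\end{equation}
Take $a<b$ in $I$, and let $\mathbf a$ and $\mathbf b$ be the corresponding constant cost paths. For $F\le F'$, \eqref{eq:envelope} and \eqref{eq:lip} give
\begin{align*}
\sum_t\int_a^b\big[H_t(z;F')-H_t(z;F)\big]dz
&=\big[V(\mathbf a,F')-V(\mathbf a,F)\big]-\big[V(\mathbf b,F')-V(\mathbf b,F)\big]\\
&\le\sum_t(F'_t-F_t).
\end{align*}
The integrands are nonnegative, so letting $a\downarrow\underline c$ and $b\uparrow\bar c$ proves (B).

\emph{Sufficiency.} Assume (M) and (B). Write $F^\circ$ also for the constant fee path, and define
\[
V(c,F)=S(c,F)+\sum_t\int_{c^\circ}^{\bar c}\big[H_t(z;F)-H_t(z;F^\circ)\big]dz .
\]
The integrals converge absolutely, as one sees by using (B) to compare both $F$ and $F^\circ$ with their coordinatewise minimum. This $V$ satisfies \eqref{eq:envelope}. For $F\le F'$,
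\[
V(c,F')-V(c,F)=\sum_t\int_{c_t}^{\bar c}\big[H_t(z;F')-H_t(z;F)\big]dz ,
\]
so it satisfies \eqref{eq:lip} as well. Now take any $\theta$ and $\theta'$, and let $F\vee F'$ be the coordinatewise maximum of their fee paths. Since $H_t(\cdot\,;F')$ is decreasing, \eqref{eq:envelope} gives
\[
\sum_t(c'_t-c_t)H_t(c'_t;F')\le V(c,F')-V(c',F'),
\]
and \eqref{eq:lip} gives
\[
V(c,F')-V(c,F)\le V(c,F\vee F')-V(c,F)\le\sum_t(F'_t-F_t)^+ .
\]
Together these yield \eqref{eq:potential}. Give each benchmark chain $X(\theta)$ the weight $V(\theta)$, which is well defined because the chain reveals $\theta$. Rank benchmark chains by weight, and put all other chains last. A successful attack is then an imitation of some $\theta'$ with $V(\theta')\ge V(\theta)$. By \eqref{eq:potential}, it is not profitable.

\emph{Ranking by surplus.} Fix $F$ and drop it from the notation. Let $u_t(z)=\int_z^{c^\circ}H_t(y)\,dy$ and $d_t=u_t(c_t)-u_t(c'_t)$, and suppose that $\sum_td_t>0$. For $k=0,\dots,n$, define $c^k_t$ between $c_t$ and $c'_t$ by $u_t(c^k_t)=u_t(c_t)-kd_t/n$. Then $c^0=c$ and $c^n=c'$. By the mean value theorem, $(c^{k+1}_t-c^k_t)H_t(\xi^k_t)=d_t/n$ for some $\xi^k_t$ between $c^k_t$ and $c^{k+1}_t$. Hence
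\[
n\,\pi(c^{k+1}\mid c^k)=\sum_td_t\,\frac{H_t(c^{k+1}_t)}{H_t(\xi^k_t)} .
\]
Each $H_t$ is continuous and positive on the compact interval between $c_t$ and $c'_t$, so the ratios tend to $1$ uniformly in $k$ as $n\to\infty$. For large $n$, every step is profitable. Then \eqref{eq:revealed} and transitivity give $X(c)\succ X(c')$.
\end{proof}

The intuition for (M) is a symmetry. A consistent ranking of chains exists only if the protocol buys work as a rational consumer would, and for such a consumer the effect of yesterday's price on today's demand equals the effect of today's price on yesterday's demand. The second effect is zero, so the first must be too. A protocol that eventually forgets a cost shock has to forget it at once.\footnote{Stability is needed for this conclusion. Let $J=\{0\}$ and $W_t=\sqrt{h_1}$ for all $t$, so that the first block fixes issuance forever. Then $H_t=1/(c_1c_t)$ violates (M). But $\pi(c'\mid c)\le(1/c'_1)\sum_t\ln(c'_t/c_t)$, so ranking benchmark chains by $-\sum_t\ln c_t$, with other chains last, is immune.}

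Condition (B) reflects the credit that a chain receives for recording a unit of fees. If that credit is negative, the attacker gains weight by omitting transactions. If it exceeds one token, the attacker buys weight cheaply by paying fees to itself. Ranking by surplus forces the credit to vary with the cost of work, and (B) says that this variation fits between zero and one.

\subsection{Difficulty adjustment, fees and the heaviest chain}

Applying the theorem to the examples gives the following.

\begin{corollary}\label{cor:examples}
\begin{itemize}
\item[\textup{(a)}] The lagged difficulty rule is not securable, however narrow the cost range $I$.
\item[\textup{(b)}] If $J$ is not a single point, fee sharing with $\sigma>0$ is securable if and only if $\sigma\ln(\bar c/\underline c)\le1$. In particular, paying all fees to miners is securable if and only if $\bar c/\underline c\le e$.
\item[\textup{(c)}] With constant issuance and $I=(0,\infty)$, every immune fork-choice rule agrees, up to ties, with the product rule on chains that share a fee path in $J^T$.
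\end{itemize}
\end{corollary}

\begin{proof}
In (a), $H_t$ depends on $c_{t-1}$. In (b), condition (M) holds, and the left side of (B) is $\sigma\ln(\bar c/\underline c)\sum_t(F'_t-F_t)$. In (c), every such chain is a benchmark chain, and its surplus is $R\sum_t\ln h_t$ plus a constant.
\end{proof}

Spreading fees over later blocks does not relax the bound in (b). Pay in period $t$ at cost $z$ is $zH_t(z;F)$. So if some increase in fees raises total pay, over some horizon and at every constant cost, by at least a fraction $\sigma$ of that increase, then (B) again requires $\sigma\ln(\bar c/\underline c)\le1$.

One can also keep the heaviest chain rule and ask which rewards suit it.

\begin{proposition}\label{prop:heaviest}
Let $J$ be a single point. If a stable reward rule is immune under the heaviest chain rule, there are constants $\lambda>0$ and $a_t>0$ such that $H_t(z)=a_te^{-z/\lambda}$. Equivalently, pay on benchmark chains is $\lambda h_t\ln(a_t/h_t)$. Conversely, the rule $W_t=\lambda h_t(\ln(a_t/h_t))^+$ is immune under the heaviest chain rule whenever $0<\lambda\le\underline c$.
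\end{proposition}

The proof is in the Appendix. To interpret it in the congestion example, let each period's bids have a continuous inverse demand curve $P$, with capacity $q$ proportional to $h_t$. Pay per unit of work is affine in $q^{-1}\int_0^qP$, so the proposition requires $P$ to be affine in $\ln q$ over the relevant range. That is, bids must be exponentially distributed there. For any other distribution, a purely outside attack has negative cost along some cost path.

\subsection{Costs of a long attack}

A failure of immunity would matter little if the attacker's profit were always small. For stationary rules, it is not.

\begin{theorem}\label{thm:linear}
Suppose that a stationary reward rule violates \textup{(M)} or \textup{(B)}. Then there are finitely many periodic environments and constants $\gamma>0$ and $T_0$ with the following property. For every fork-choice rule and every $T\ge T_0$, in one of these environments an attack succeeds at date $T$ with net cost at most $-\gamma T$.
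\end{theorem}

\begin{proof}
By the necessity argument in Theorem~\ref{thm:main}, some cycle $\theta^1,\dots,\theta^n\in\Theta^m$ has total gain $\Delta>0$. Let the segment $Z_j$ consist of $k$ periods in state $\theta^\circ$ followed by $\theta^j$. Let $E_i$ be the periodic environment $Z_iZ_{i+1}Z_{i+2}\cdots$, with indices taken modulo $n$.

Consider imitating $E_{i+1}$ in $E_i$. Where the true segment is $Z_j$, the imitated segment is $Z_{j+1}$. Its first $k$ periods contribute nothing to \eqref{eq:pi}. In its last $m$ periods, the argument of $\mathcal H$ differs from that in the environment $\theta^{j+1}$ only in states more than $k$ periods old. All states come from one finite set. We can therefore fix $k$ so that every such segment contributes at least $\pi(\theta^{j+1}\mid\theta^j)-\Delta/(2n)$.

Each full round of $L=n(k+m)$ periods then contributes at least $\Delta/2$, and an incomplete round contributes a bounded amount. With $\gamma=\Delta/(4L)$, all $n$ imitations have profit at least $\gamma T$ once $T$ is large. By completeness and transitivity, $X(E_{i+1})\succeq X(E_i)$ at date $T$ for at least one $i$. That imitation succeeds.
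\end{proof}

The environments $E_i$ are time shifts of one another, so the attacker only runs the honest pattern out of phase. It uses a bounded amount of work per period. Linear growth therefore survives any fixed cost of organizing the attack, as well as a sufficiently small premium on outside hash power.

\subsection{Selfish mining and repeated attacks}

So far the attacker has forked once. A miner could also keep several forks, release them selectively, and induce others to build on them, as in the selfish mining of \citet{eyal}. For fee sharing, an explicit fork-choice rule defeats all such strategies.

Let $W_t=R+\sigma f_t$ with $\sigma\ln(\bar c/\underline c)\le1$, and rank all chains by the sum of the block weights
\begin{equation}\label{eq:weight}
w(h,f)=(R+\sigma f)\ln\frac{\bar c\,h}{R+\sigma f}.
\end{equation}
If $\sigma=0$, we allow any $I$ and replace $\bar c$ by $1$ here and in the proof below. The ranking is then the product rule. Write $B_t=R+\sigma F_t$, so that $H_t=B_t/c_t$.

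In each period, honest miners add a block $(G_t,F_t)$ to a top-ranked published chain and publish the result. Free entry means that $G_t=H_t$, but for later use we allow $0<G_t\le H_t$. The attacker may mine any number of blocks in each period, on any chains it knows, and publish them whenever it likes. Its profit at date $T$ is evaluated on a top-ranked published chain. It equals the pay for its blocks on that chain, less the fees it paid into them and the cost of all its work.

\begin{proposition}\label{prop:all}
Under this protocol, in every environment and for every strategy, the attacker's profit at date $T$ is at most $\sum_{t\le T}B_t\ln(H_t/G_t)$. In particular, under free entry no strategy is profitable.
\end{proposition}

\begin{proof}
Let $v_t=w(H_t,F_t)=B_t\ln(\bar c/c_t)$. Take any period-$t$ block $(h,f)$ and put $B=R+\sigma f$. Then
\[
w(h,f)=B\ln\frac{\bar c}{c_t}+B\ln\frac{c_th}{B}
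\ \le\ v_t+\sigma(f-F_t)\ln\frac{\bar c}{c_t}+c_th-B .
\]
Since $0\le\sigma\ln(\bar c/c_t)\le1$, the profit on this block satisfies
\begin{equation}\label{eq:block}
B-c_th-(f-F_t)^+\le v_t-w(h,f).
\end{equation}
Let $g_t=w(G_t,F_t)$. Honest miners always extend a chain that weighs at least as much as the one they published in the previous period. By induction, a top-ranked chain at date $T$ weighs at least $\sum_{t\le T}g_t$. Let $A$ be the set of periods in which its block is the attacker's. Each other block weighs $g_t$, so the blocks in $A$ together weigh at least $\sum_{t\in A}g_t$. Work on other chains only adds to the attacker's costs. Summing \eqref{eq:block} over $A$ therefore bounds its profit by $\sum_{t\in A}(v_t-g_t)$, and $v_t-g_t=B_t\ln(H_t/G_t)\ge0$.
\end{proof}

Under free entry, work contributed to an honest block earns at most its cost, so mixing honest and secret mining does not help either. The bound holds path by path and places no limit on the attacker's hash power or foresight.

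\section{Model Extensions}

\subsection{Transactions that can wait}

Suppose that the attacker can hold a transaction back and record it in a later block. The fees it must pay itself fall from $\sum_t(f_t-F_t)^+$ to the largest cumulative shortfall,
\[
\Psi(f,F)=\max_{0\le r\le T}\sum_{t\le r}(f_t-F_t).
\]
The benchmark is unchanged, since honest miners record fees as they arrive. But the room for paying fees to miners disappears.

\begin{proposition}\label{prop:wait}
When transactions can wait, a stationary reward rule is securable if and only if $H_t$ depends on $c_t$ alone.
\end{proposition}

The proof is in the Appendix. On benchmark chains, pay must then be a function of current work only, and any additional fee must be burned.

\subsection{Miners entering with a delay}

If entry is slow, an incumbent who withdraws leaves the public chain with $G_t<H_t$, and the inside attack of \citet{gh} returns. No protocol prevents this. In the first period of a shortfall, (A1) implies that pay exceeds cost, so re-mining the public block is a successful attack with negative cost.

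Proposition~\ref{prop:all} limits the damage. With constant issuance and the product rule, a miner who withdraws a share $\alpha$ of hash power that is replaced after $\ell$ periods gains at most $\ell R\ln\frac1{1-\alpha}$, however long the attack lasts. Under any fork-choice rule, it can gain $\ell R\alpha$ by copying the public chain. The two amounts agree to first order in $\alpha$.

\subsection{Work that is not sealed or not dated}

If work is not sealed, the attacker can begin its fork with a block that contains the honest miners' work for that period plus some of its own, with pay divided in proportion to work. We call this \emph{topping up}. If work is not dated, the attacker can \emph{backdate}, doing the work for an earlier block at a later period's cost.

\begin{proposition}\label{prop:seal}
If the attacker can top up, or if it can backdate, then no reward rule is securable, whether or not it is stable.
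\end{proposition}

\begin{proof}
Take $T=2$, fix the fees, and let $c=(c_1,c_2)$ be a cost path. For topping up, let $c'=(c_1-\epsilon,\,c_2+\delta)$ with $\delta=\epsilon H_1(c)/(2H_2(c))$ and $\epsilon>0$ small. In environment $c'$, imitating $c$ yields $\epsilon H_1(c)-\delta H_2(c)=\epsilon H_1(c)/2>0$. In environment $c$, the attacker can build $X(c')$ while supplying only $H_1(c')-H_1(c)>0$ units of work in the first period. This yields
\[
-\epsilon\big[H_1(c')-H_1(c)\big]+\delta H_2(c')=\epsilon\big[H_1(c)/2+o(1)\big],
\]
which is positive for small $\epsilon$. Whichever way $X(c)$ and $X(c')$ are ranked, one of these two attacks succeeds.

For backdating, take $c_2<c_1$. The attacker reproduces $X(c)$, doing all the work in period~2, and earns $(c_1-c_2)H_1(c)>0$.
\end{proof}

\section{Conclusion}

Under free entry, whether majority attacks pay for themselves depends on the design of the protocol. Lagged difficulty adjustment, a large fee share, and the heaviest chain rule with constant issuance each allow an outsider to profit from rewriting the record when conditions vary. With sealed and dated work, a stable reward rule can avoid this exactly when it satisfies (M) and (B), and it must then rank benchmark chains with equal fees by surplus. The zero cost identified by \citet{budish} is the most that a protocol in this model can guarantee, and it takes a rather specific protocol to guarantee it.

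These conclusions have limits. Our negative results concern the worst path of costs and fees, which the attacker foresees. We have not treated discounting, randomness in block discovery, side payments from users, pay that is revised in light of later blocks, or Proof of Stake. Deterring an attacker who profits from double-spending still requires something beyond the reward and fork-choice rules studied here.

\appendix
\section*{Appendix}

\begin{lemma}\label{lem:monotone}
If \textup{(M)} holds, then $H_t(z;F)$ is nondecreasing in $F$.
\end{lemma}

\begin{proof}
Fix $t$, $z$ and $\hat F\in J^t$. Choose $a<y<b$ in $I$, and put $h_s=H_s(y;\hat F)$ for $s<t$. The inequalities $H_s(b;F)<h_s<H_s(a;F)$ hold at $\hat F$, and hence on a neighborhood $U$ of $\hat F$ in $J^t$. For each $F\in U$, the intermediate value theorem gives costs $c_s$ with $H_s(c_s;F)=h_s$. By (M), $H_t(z;F)$ is therefore the solution $h$ of
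\[
W_t\big((h_1,F_1),\dots,(h_{t-1},F_{t-1}),(h,F_t)\big)/h=z,
\]
with the same $h_1,\dots,h_{t-1}$ for all $F\in U$. By (A1), this solution is nondecreasing in $F$ on $U$. For arbitrary $F\le F'$, cover the line segment between them by finitely many such neighborhoods.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:heaviest}]
Suppose the rule is immune. By Theorem~\ref{thm:main}, (M) holds. The function $u_t(z)=\int_z^{c^\circ}H_t(y)\,dy$ is a decreasing bijection from $I$ onto an open interval $U_t$, and $\psi_t=H_t\circ u_t^{-1}$ is continuous and strictly increasing. By the last part of the theorem, $\sum_ty_t>\sum_ty'_t$ implies $\sum_t\psi_t(y_t)>\sum_t\psi_t(y'_t)$. By continuity, equality of the first pair of sums implies equality of the second. So for $s\ne t$, $y\in U_s$, $y'\in U_t$ and all $d$ near zero,
\[
\psi_s(y+d)-\psi_s(y)=\psi_t(y'+d)-\psi_t(y').
\]
Being monotone, $\psi_t$ is differentiable at some $y'$. Then $\psi_s$ has that same derivative everywhere, and the identity shows that $\psi_t$ does too. All the $\psi_t$ are thus affine with a common slope $1/\lambda>0$. Differentiating $H_t=\psi_t\circ u_t$ gives $H_t'=-H_t/\lambda$, so $H_t(z)=a_te^{-z/\lambda}$.

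For the converse, we claim that $W_t-c_th_t\le\lambda(H_t-h_t)$ for every block. If $h_t\le a_t$, the left side equals $\lambda h_t\ln(H_t/h_t)$, and the claim follows from $\ln y\le y-1$. If $h_t>a_t$, the left side is $-c_th_t\le-\lambda h_t$. Summing over $t$ gives $C\ge\lambda\sum_t(h_t-H_t)$, which is nonnegative for a successful attack.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wait}]
Let $\tilde\pi$ be the profit from imitation when $\Psi(F',F)$ replaces the last sum in \eqref{eq:pi}. Then $\tilde\pi\ge\pi$.

If $H_t$ depends on $c_t$ alone, then $S$ does not depend on fees, and
\[
\tilde\pi(\theta'\mid\theta)\le\sum_t(c'_t-c_t)H_t(c'_t)\le S(c)-S(c').
\]
Ranking benchmark chains by $S$, with other chains last, is therefore immune.

Conversely, suppose the rule is securable. It is then securable in the original model, so (M) holds. The proof of Lemma~\ref{lem:cycle} applies to $\tilde\pi$, because appending periods with equal fees leaves $\Psi$ unchanged. For each horizon, the construction in Lemma~\ref{lem:potential} gives a function $V$ with $\tilde\pi(\theta'\mid\theta)\le V(\theta)-V(\theta')$. This $V$ satisfies \eqref{eq:potential}, and hence \eqref{eq:lip} and \eqref{eq:envelope}. In addition, $V(c,F)\ge V(c,F')$ whenever $\Psi(F',F)=0$.

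Suppose that hash power depends on fees. By Lemma~\ref{lem:monotone} and continuity, there are $F\le F'$ in some $J^m$ and $a<b$ in $I$ such that
\[
\Gamma=\sum_{t=1}^m\int_a^b\big[H_t(z;F')-H_t(z;F)\big]dz>0 .
\]
Let $\Lambda=\sum_t(F'_t-F_t)$, and choose $N\ge2$ with $\Lambda/(N-1)<\Gamma/2$. Let the fee path $F^{(0)}$ consist of $N$ segments, each made of $k$ periods at $F^\circ$ followed by $F$. Let $F^{(j)}$ be the same path with $F'$ in place of $F$ in segment $j$. For $1\le j<N$, define
\[
\Gamma_j=\sum_t\int_a^b\big[H_t(z;F^{(j+1)})-H_t(z;F^{(j)})\big]dz,
\]
where $t$ runs over the last $m$ periods of segment $j+1$. By stationarity, $\Gamma_j\to\Gamma$ as $k\to\infty$. Fix $k$ so that $\Gamma_j>\Gamma/2$ for all $j$, and take $V$ for the horizon $N(k+m)$.

Put $Y_j(c)=V(c,F^{(j)})-V(c,F^{(0)})$, which lies in $[0,\Lambda]$ by \eqref{eq:lip}. The path $F^{(j+1)}$ only postpones fees relative to $F^{(j)}$, so $\Psi(F^{(j+1)},F^{(j)})=0$. Hence $Y_j(c)\ge Y_{j+1}(c)$ for every $c$. At the constant cost path $\mathbf b$, some $j<N$ has $Y_j(\mathbf b)-Y_{j+1}(\mathbf b)\le\Lambda/(N-1)<\Gamma/2$. Obtain $c$ from $\mathbf b$ by lowering the cost to $a$ in the last $m$ periods of segment $j+1$. By \eqref{eq:envelope},
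\[
Y_{j+1}(c)-Y_j(c)=Y_{j+1}(\mathbf b)-Y_j(\mathbf b)+\Gamma_j>0,
\]
which is a contradiction.
\end{proof}

\end{document}
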